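\documentclass{article}

\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1.1in]{geometry}
\usepackage{booktabs,tabularx}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{\LARGE\bf A Short Convergence Proof for Distributed Zeroth-Order Incremental Variance Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang and Tang showed that Distributed ZIVR, a decentralized method for composite finite sums that uses only function values, converges linearly up to a finite-difference error. Their proof contracts an idealized operator built from exact directional derivatives and then treats the algorithm as a perturbation of it. We prove their theorem from two one-step inequalities for the actual iterates, one for a single agent and one for the network. The main observation is that a single second-moment bound on the centered finite differences controls both the gradient estimator and the table update. The proof covers ordinary and Chebyshev mixing under the original assumptions and recovers the original constants. It also gives a better contraction factor and a smaller error floor. With unit batches, the floor improves by at least a factor proportional to the dimension.
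\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{eq:problem}
 \min_{x\in\R^d}\ f(x)+\psi(x),\qquad
 f=\frac1n\sum_{i=1}^n f_i,\qquad
 f_i=\frac1{m_i}\sum_{j=1}^{m_i}f_{i,j},
\end{equation}
posed to $n$ agents on a graph. The convex regularizer $\psi$ is public. The smooth components $f_{i,j}$ belong to agent $i$, who can evaluate them but cannot differentiate them.

For this problem, Zhang and Tang~\cite{ZT} introduced Distributed Zeroth-Order Incremental Variance Reduction (Distributed ZIVR). Each agent keeps a table of approximate component gradients, updates a few directions of it per iteration, and feeds the resulting gradient estimate into proximal exact diffusion. Their main theorem gives linear convergence up to a term of order $\beta^2$, where $\beta$ is the finite-difference radius. With Chebyshev mixing, $m$ components per agent and condition number $\kappa$, each agent needs $\mathcal O(d(m+\kappa))$ function values, times a logarithm, to reach a given accuracy.

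\paragraph{Challenges of the Analysis.}
A proof has to account for three effects.
\begin{itemize}
\item The local gradients need not vanish or agree at the solution.
\item The variance of the estimator depends on a table that is out of date.
\item Finite-difference errors enter both the estimator and the table.
\end{itemize}
The proof in~\cite{ZT} factors the iteration into three operators on a lifted space and defines a reference operator with exact derivatives. It constructs a fixed point of that operator, proves contraction for two coupled inputs, and bounds the distance between the reference and implemented operators. The first iteration is estimated separately.

\subsection{Main Contributions}

\begin{enumerate}
\item We prove Theorems~1 and~2 of~\cite{ZT} from two short lemmas. We center each finite difference at the solution and bound the second moment of the resulting scalar, with its error included. This one bound controls the mean of the estimator, its variance, and the new table. The proof therefore needs no reference operator, coupling or operator perturbation estimate. It also uses no operator factorization, matrix square root or separate first-step estimate.
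\item The direct argument gives a stronger bound. The contraction factor $(1+\delta)/2$ becomes $\delta$, the error floor loses its table-dependent term, and the stepsize is not penalized for unequal local sample sizes (Remark~\ref{rem:gain}).
\end{enumerate}

\subsection{Related Works}

\paragraph{Exact decentralized methods.}
The communication scheme is a proximal form of exact diffusion~\cite{ED}, which is closely related to NIDS~\cite{NIDS}. Linear rates with a shared regularizer were proved by Alghunaim et al.~\cite{ARYS} and by Xu et al.~\cite{XTSS}; the operator argument in~\cite{ZT} follows the latter. Our network inequality, Lemma~\ref{lem:network}, is essentially the energy estimate in the proof of~\cite[Theorem~1]{ARYS}. We reprove it using a running sum of messages, a device that goes back to EXTRA~\cite{EXTRA}.

\paragraph{Variance reduction.}
The estimator of ZIVR~\cite{ZIVR} descends from SAGA~\cite{SAGA}, SEGA~\cite{SEGA} and Jacobian sketching~\cite{GRB}. Adding a multiple of the table error to the squared distance is the usual way to analyze such methods~\cite{HLLM,GHR}. Li et al.~\cite{LEAD} analyze SAGA inside a decentralized proximal scheme of the present type. Their gradient estimates are unbiased, so their result does not cover a positive finite-difference radius.

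\paragraph{Finite-difference errors.}
Absorbing a bias into strong convexity by Young's inequality is also standard. Zhang and Tang use it for a centralized accelerated method in~\cite{AIVR}. Our contribution is the way these tools are combined in Lemma~\ref{lem:local}, which handles the inexact table and the inexact estimator together without reducing the stepsize. The proof in~\cite{ZT} is the only earlier proof of the theorem that we know. Table~\ref{tab:compare} compares the two.

\begin{table}[t]
\centering
\caption{Steps of the two convergence proofs.}\label{tab:compare}
\small
\begin{tabularx}{\textwidth}{@{}l>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}X@{}}
\toprule
Part & Zhang and Tang~\cite{ZT} & This paper\\
\midrule
Local update & Exact contraction for coupled inputs (Lemmas 3--6), then perturbation (Lemmas 8--9) & One inequality for the actual update (Lemma~\ref{lem:local})\\
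\addlinespace
Network & Factorization, fixed point and lifted contraction (Lemmas 1, 2, 7) & One completed square (Lemma~\ref{lem:network})\\
\addlinespace
Conclusion & Perturbed recursion and a separate first-step bound & Sum of the two lemmas, valid from $k=0$\\
\bottomrule
\end{tabularx}
\end{table}

\subsection{Notations}

We write $[p]=\{1,\dots,p\}$, $\mathbb S_d$ for the unit sphere of $\R^d$, and $\one$ for the vector of ones in $\R^n$. Norms and inner products are Euclidean for vectors and Frobenius for matrices. If $B\succeq0$, then $\|Q\|_B^2=\ip{Q}{BQ}$, and $\lambda_2(B)$ is the second-smallest eigenvalue of $B$. Local vectors $x_i,g_i,\chi_i,\zeta_i$ form the rows of $n\times d$ matrices $X,G,\chi,\zeta$.

\section{Problem Formulation}

We take $n\ge2$ and keep the hypotheses of~\cite{ZT}.

\begin{assumption}[Communication network]\label{as:network}
The graph is undirected and connected. The matrix $W=[w_{i\ell}]$ is symmetric and entrywise nonnegative, with $W\one=\one$ and $\lambda_{\min}(W)>-1$. An off-diagonal entry is positive exactly when it corresponds to an edge.
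\end{assumption}

The spectrum of $W$ then lies in $(-1,1]$. The eigenvalue $1$ is simple, because $z^\top(I-W)z=\frac12\sum_{i,\ell}w_{i\ell}(z_i-z_\ell)^2$ vanishes only for constant $z$. Hence $\rho\coloneqq\|W-\one\one^\top/n\|_2<1$, where $\|\cdot\|_2$ is the spectral norm.

\begin{assumption}[Objective]\label{as:objective}
Every $f_{i,j}:\R^d\to\R$ is convex with an $L$-Lipschitz gradient. Every $f_i$ is $\mu$-strongly convex, where $\mu>0$. The function $\psi$ is convex, proper and lower semicontinuous.
\end{assumption}

Let $x^*$ be the unique solution of~\eqref{eq:problem}, and let $X^*=\one(x^*)^\top$. We use the following textbook inequalities~\cite[Section~2.1]{Nesterov}, valid for all $x,z\in\R^d$:
\begin{equation}\label{eq:facts}
\begin{aligned}
 \ip{\nabla f_i(x)-\nabla f_i(z)}{x-z}&\ge\mu\|x-z\|^2,\\
 \|\nabla f_{i,j}(x)-\nabla f_{i,j}(z)\|^2&\le L\ip{\nabla f_{i,j}(x)-\nabla f_{i,j}(z)}{x-z},\\
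 |f_{i,j}(z)-f_{i,j}(x)-\ip{\nabla f_{i,j}(x)}{z-x}|&\le\tfrac L2\|z-x\|^2.
\end{aligned}
\end{equation}
In particular, $\mu\le L$. For $\gamma>0$, the map $\prox_{\gamma\psi}(z)=\argmin_x\{\frac12\|x-z\|^2+\gamma\psi(x)\}$ is nonexpansive, and optimality of $x^*$ can be written as follows~\cite{PB}:
\begin{equation}\label{eq:optimality}
 x^*=\prox_{\gamma\psi}(z^*),\qquad z^*\coloneqq x^*-\gamma\nabla f(x^*).
\end{equation}

\section{The Algorithm}

We recall Distributed ZIVR from~\cite{ZT}. Its parameters are a stepsize $\gamma>0$, a radius $\beta>0$ and integer batch sizes $R_i\ge1$. Agent $i$ starts from vectors $\zeta_i^0$ and $s_{i,j}^0$, $j\in[m_i]$, and its iterate at time $k\ge0$ is $x_i^k=\prox_{\gamma\psi}(\zeta_i^k)$. Let $\mathcal F_k$ be generated by the initialization and all samples drawn before iteration $k$, and write $\E_k=\E[\,\cdot\mid\mathcal F_k]$.

\subsection{Construction of the Zeroth-Order Estimator}

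At iteration $k$, agent $i$ draws two collections of pairs $(j,u)\in[m_i]\times\mathbb S_d$. The batch $\mathcal R_i^k$ consists of $R_i$ independent uniform pairs, counted with multiplicity and independent of $\mathcal F_k$. The refresh set $\mathcal S_i^k$ obeys Assumption~\ref{as:sampling} below. With
\[
 D_{i,j}^k(u)\coloneqq\frac{f_{i,j}(x_i^k+\beta u)-f_{i,j}(x_i^k)}{\beta},
\]
the gradient estimator and the new table are
\begin{align}
 g_i^k&=\frac1{m_i}\sum_{j=1}^{m_i}s_{i,j}^k
   +\frac d{R_i}\sum_{(j,u)\in\mathcal R_i^k}\bigl(D_{i,j}^k(u)-\ip{s_{i,j}^k}{u}\bigr)u,\label{eq:estimator}\\
 s_{i,j}^{k+1}&=s_{i,j}^k
   +\sum_{u:(j,u)\in\mathcal S_i^k}\bigl(D_{i,j}^k(u)-\ip{s_{i,j}^k}{u}\bigr)u.\label{eq:table}
\end{align}

\begin{assumption}[Table sampling]\label{as:sampling}
There is $\sigma\in(0,1]$ such that, for all $i,j,k$, the vectors $u$ with $(j,u)\in\mathcal S_i^k$ are orthonormal and
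\begin{equation}\label{eq:isotropy}
 \E_k\sum_{u:(j,u)\in\mathcal S_i^k}uu^\top=\sigma I_d.
\end{equation}
\end{assumption}

This is \cite[Assumption~3]{ZT} written one row at a time, without the requirement that the sets be nonempty and i.i.d. Taking traces and summing over $j$ gives $\E_k|\mathcal S_i^k|=\sigma m_id$.

\subsection{Gradient Tracking Technique}

The agents form messages $\chi^k$ and mix them with a matrix $A$. For $k\ge0$,
\begin{equation}\label{eq:tracking}
\begin{gathered}
 \chi^0=X^0-\gamma G^0,\qquad \zeta^{k+1}=A\chi^k,\\
 \chi^{k+1}=\zeta^{k+1}+X^{k+1}-X^k-\gamma(G^{k+1}-G^k).
\end{gathered}
\end{equation}
Ordinary mixing uses $A=(I+W)/2$ and takes one communication round.

\subsection{Chebyshev-Accelerated Consensus}\label{sec:chebyshev}

Suppose $0<\rho<1$. Here $\rho$ may also be replaced by a known upper bound below $1$. The accelerated variant runs $K$ rounds of Chebyshev consensus~\cite{MMS}. It sets $\omega_0=1$, $\omega_1=1/\rho$, $\chi^{k,0}=\chi^k$, $\chi^{k,1}=W\chi^k$, iterates
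\[
 \omega_{r+1}=\frac2\rho\omega_r-\omega_{r-1},\qquad
 \omega_{r+1}\chi^{k,r+1}=\frac2\rho\omega_rW\chi^{k,r}-\omega_{r-1}\chi^{k,r-1},
\]
and returns $\zeta^{k+1}=(\chi^k+\chi^{k,K})/2$. Both recursions are the one that defines the Chebyshev polynomials $T_r$, so $\omega_r=T_r(1/\rho)$ and $\omega_r\chi^{k,r}=T_r(W/\rho)\chi^k$. The variant is therefore~\eqref{eq:tracking} with
\begin{equation}\label{eq:chebA}
 A=\frac12\left(I+\frac{T_K(W/\rho)}{T_K(1/\rho)}\right).
\end{equation}
If $\rho=0$, it uses one ordinary round.

\section{Convergence Result}

Assume that all $x_i^0$ and $s_{i,j}^0$ have finite second moments, and put $B=I-A$. The constants of~\cite{ZT} are $M=\sum_im_i$, $m_{\max}=\max_im_i$,
\[
 \rho_0=\max_i\left(\frac1{m_i}+\frac{2d}{m_iR_i}\right),\qquad
 \rho_J=\max_i\frac{2d}{m_iR_i},\qquad
 \tau=\min\left\{\frac{\gamma\mu}2,\frac\sigma4\right\},
\]
and, for $a>0$,
\[
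 \mathcal D(a)=\E\|X^0-X^*\|^2
 +\frac{4\gamma^2\rho_J}{\sigma}\sum_{i,j}\E\|s_{i,j}^0-\nabla f_{i,j}(x^*)\|^2
 +\frac{\gamma^2}{a}\sum_i\|\nabla f_i(x^*)-\nabla f(x^*)\|^2.
\]
We require
\begin{equation}\label{eq:stepsize}
 0<\gamma\le\frac1{L(1+10d/R_i)}\qquad\text{for every }i\in[n].
\end{equation}
The condition in~\cite{ZT} is $0<\gamma\le1/(m_{\max}L(\rho_0+4\rho_J))$. It implies~\eqref{eq:stepsize}, since $m_{\max}(\rho_0+4\rho_J)\ge m_i(\rho_0+4\rho_J)\ge1+10d/R_i$.

In each of the next two theorems, the second line of the display is the bound in the theorem of the same number in~\cite{ZT}.

\begin{theorem}[Convergence rate]\label{thm:main}
Let Assumptions~\ref{as:network}--\ref{as:sampling} and~\eqref{eq:stepsize} hold, and use ordinary mixing. Then $\delta\coloneqq\max\{1-\tau,1-\lambda_2(B)\}<1$, and for every $k\ge1$,
\begin{align*}
 \E\|X^k-X^*\|^2
 &\le\delta^k\,\mathcal D(\lambda_2(B))+\frac{9\gamma ndL^2\beta^2}{4\mu(1-\delta)}\\
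 &\le\left(\frac{1+\delta}2\right)^{k-1}\mathcal D(\lambda_2(B))
   +\frac{5\gamma^2dL^2(n+M\rho_J)\beta^2}{(1-\delta)^2}.
\end{align*}
\end{theorem}

\begin{theorem}[Chebyshev-accelerated convergence rate]\label{thm:cheb}
Let Assumptions~\ref{as:network}--\ref{as:sampling} and~\eqref{eq:stepsize} hold. Use the mixing of Section~\ref{sec:chebyshev}, with $K=\lceil\max\{1,\sqrt{8\tau/(1-\rho^2)}\}\rceil$ if $\rho>0$ and $K=1$ if $\rho=0$. Then for every $k\ge1$,
\begin{align*}
 \E\|X^k-X^*\|^2
 &\le(1-\tau)^k\,\mathcal D(\tau)+\frac{9\gamma ndL^2\beta^2}{4\mu\tau}\\
 &\le\left(1-\frac\tau2\right)^{k-1}\mathcal D(\tau)
   +\frac{5\gamma^2dL^2(n+M\rho_J)\beta^2}{\tau^2}.
\end{align*}
\end{theorem}

\begin{corollary}[Oracle and communication costs]\label{cor:cost}
In the setting of either theorem, let $m_i=m$ and $|\mathcal S_i^k|=R_i=R\in[md]$ for all $i,k$. Put $\kappa=L/\mu$ and $\gamma=R/(L(R+10d))$. Take $a=(1-\rho^2)/4$ for ordinary mixing and $a=\tau$ for Chebyshev mixing, and let $q=\min\{\tau,a\}$. For $\epsilon>0$, we have $\E\|X^k-X^*\|^2\le\epsilon$ whenever
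\[
 \beta^2\le\frac{2\mu q\epsilon}{9\gamma ndL^2},\qquad
 k\ge\frac1q\log\max\left\{1,\frac{2\mathcal D(a)}\epsilon\right\}.
\]
With $\Lambda=\kappa(1+d/R)+md/R$, the costs are at most a constant times $\log(2+\mathcal D(a)/\epsilon)$ times the following quantities:
\[
\begin{array}{lcc}
 &\text{function values per agent}&\text{communication rounds}\\[2pt]
 \text{ordinary}&R\Lambda+R/(1-\rho^2)&\Lambda+1/(1-\rho^2)\\[2pt]
 \text{Chebyshev}&R\Lambda&\Lambda+\sqrt{\Lambda/(1-\rho^2)}.
\end{array}
\]
\end{corollary}

\begin{remark}[Comparison with the original bounds]\label{rem:gain}
By~\eqref{eq:compare} below, the first error floor in each theorem is smaller than the second by a factor of at least $\frac{40}9(1+M\rho_J/n)$. For $m_i=m$ and $R_i=1$, this factor is $\frac{40}9(1+2d)$. When the $R_i$ are equal, \eqref{eq:stepsize} allows a stepsize $m_{\max}/\min_im_i$ times as large as in~\cite{ZT}. The orders of the costs in Corollary~\ref{cor:cost} are those of \cite[Corollaries~1 and~2]{ZT}.
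\end{remark}

\section{Convergence Analysis}

We show that the local computation contracts the iterate and table errors up to an additive term, and that communication contracts a running sum of the messages. Adding the two inequalities proves both theorems.

\subsection{Proof Setup and Auxiliary Lemmas}

We use only the following properties of the mixing matrix:
\begin{equation}\label{eq:mixing}
 A=A^\top,\qquad 0\preceq A\preceq I,\qquad A\one=\one,\qquad \lambda_2(B)\ge a>0.
\end{equation}
They imply $A^2\preceq A$, $B^2\succeq aB$ and $\operatorname{range}(B)=\one^\perp$. Center the variables at the solution:
\[
 \bar x_i^k=x_i^k-x^*,\qquad
 \bar g_i^k=g_i^k-\nabla f_i(x^*),\qquad
 \bar s_{i,j}^k=s_{i,j}^k-\nabla f_{i,j}(x^*),\qquad
 \bar\chi_i^k=\chi_i^k-z^*.
\]
The table error of agent $i$ and its weight are
\[
 \Gamma_i^k=\sum_{j=1}^{m_i}\|\bar s_{i,j}^k\|^2,\qquad
 c_i=\frac{8d\gamma^2}{\sigma m_iR_i}\le\frac{4\gamma^2\rho_J}\sigma.
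\]

\begin{lemma}[Local step]\label{lem:local}
Under Assumptions~\ref{as:objective} and~\ref{as:sampling} and condition~\eqref{eq:stepsize}, for all $i\in[n]$ and $k\ge0$,
\[
 \E_k\bigl[\|\bar x_i^k-\gamma\bar g_i^k\|^2+c_i\Gamma_i^{k+1}\bigr]
 \le(1-\tau)\bigl(\|\bar x_i^k\|^2+c_i\Gamma_i^k\bigr)+\frac{9\gamma dL^2\beta^2}{4\mu}.
\]
\end{lemma}

\begin{proof}
Set $\eta=L\beta/2$ and
\[
 v_j=\nabla f_{i,j}(x_i^k)-\nabla f_{i,j}(x^*),\qquad
 y_j(u)=D_{i,j}^k(u)-\ip{\nabla f_{i,j}(x^*)}{u}.
\]
From now on we drop the indices $i,k$, write $\E$ for $\E_k$, and mark time $k+1$ by $+$. Since $D_j(u)-\ip{s_j}u=y_j(u)-\ip{\bar s_j}u$, the updates~\eqref{eq:estimator} and~\eqref{eq:table} remain true with $(\bar g,\bar s,y)$ in place of $(g,s,D)$.

\emph{Observations.}
Let $v=\frac1m\sum_jv_j$ and $N=\ip{\bar x}{v}$. The three inequalities in~\eqref{eq:facts} give
\[
 N\ge\mu\|\bar x\|^2,\qquad
 \frac1m\sum_j\|v_j\|^2\le LN,\qquad
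 |y_j(u)-\ip{v_j}u|\le\eta.
\]
The last one implies $y_j(u)^2\le\frac54\ip{v_j}u^2+5\eta^2$. Average this over one uniform pair $(j,u)$, using $\E[uu^\top]=I/d$. Also sum it over $\mathcal S$, using~\eqref{eq:isotropy}. The results are
\begin{equation}\label{eq:moment}
 d\,\E\,y_j(u)^2\le H,\qquad
 \E\sum_{(j,u)\in\mathcal S}y_j(u)^2\le\sigma mH,\qquad
 \text{where } H\coloneqq\tfrac54LN+5d\eta^2.
\end{equation}

\emph{Table.}
The refresh replaces the orthonormal coordinates $\ip{\bar s_j}u$ of $\bar s_j$ by $y_j(u)$. By Pythagoras, \eqref{eq:isotropy} and~\eqref{eq:moment},
\begin{equation}\label{eq:tablebound}
 \E\Gamma^+=\Gamma+\E\sum_{(j,u)\in\mathcal S}\bigl(y_j(u)^2-\ip{\bar s_j}u^2\bigr)
 \le(1-\sigma)\Gamma+\sigma mH.
\end{equation}

\emph{Estimator.}
The table terms cancel in the mean, so $\E\bar g=d\,\E[y_j(u)u]$. For any square-integrable scalar $w=w(j,u)$, the vector $b=d\,\E[wu]$ satisfies
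\[
 \|b\|^2=d\,\E[w\ip bu]\le\|b\|\sqrt{d\,\E w^2}
\]
by Cauchy--Schwarz, and hence $\|b\|^2\le d\,\E w^2$. The choices $w=y_j(u)$ and $w=y_j(u)-\ip{v_j}u$ give $\|\E\bar g\|^2\le H$ and $\|\E\bar g-v\|^2\le d\eta^2$. The first of these bounds, together with independence of the $R$ samples, yields
\begin{equation}\label{eq:second}
 \E\|\bar g\|^2\le H+\frac{d^2}R\,\E\bigl(y_j(u)-\ip{\bar s_j}u\bigr)^2
 \le H+\frac{2d}R\left(H+\frac\Gamma m\right).
\end{equation}
The second, together with Young's inequality, yields
\begin{equation}\label{eq:first}
 -2\ip{\bar x}{\E\bar g}\le-2N+\frac\mu4\|\bar x\|^2+\frac{4d\eta^2}\mu
 \le-\frac74N+\frac{4d\eta^2}\mu.
\end{equation}

\emph{Sum.}
Expand the square and insert \eqref{eq:tablebound}--\eqref{eq:first}. Since $c\sigma m=8d\gamma^2/R$,
\[
 \E\bigl[\|\bar x-\gamma\bar g\|^2+c\Gamma^+\bigr]
 \le\|\bar x\|^2-\frac74\gamma N+\frac{4\gamma d\eta^2}\mu
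 +\gamma^2\left(1+\frac{10d}R\right)H+\left(1-\frac{3\sigma}4\right)c\Gamma.
\]
By~\eqref{eq:stepsize} and $\mu\le L$, the term containing $H$ is at most $\gamma H/L\le\frac54\gamma N+5\gamma d\eta^2/\mu$. As $N\ge\mu\|\bar x\|^2$, the right side is at most
\[
 \left(1-\frac{\gamma\mu}2\right)\|\bar x\|^2+\left(1-\frac{3\sigma}4\right)c\Gamma+\frac{9\gamma d\eta^2}\mu.
\]
Both factors in parentheses are at most $1-\tau$, and $\eta^2=L^2\beta^2/4$.
\end{proof}

The vectors $\nabla f_i(x^*)-\nabla f(x^*)$ sum to zero and $\operatorname{range}(B)=\one^\perp$. We can therefore fix a deterministic $Q^0\in\R^{n\times d}$ such that row $i$ of $BQ^0$ is $\gamma(\nabla f_i(x^*)-\nabla f(x^*))^\top$. Define the running sum
\[
 Q^{k+1}=Q^k+\bar\chi^k.
\]

\begin{lemma}[Network step]\label{lem:network}
Under Assumption~\ref{as:objective} and condition~\eqref{eq:mixing}, for every $k\ge0$ and every realization of the samples,
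\[
 \|\bar X^{k+1}\|^2+\|Q^{k+1}\|_B^2\le\|\bar X^k-\gamma\bar G^k\|^2+(1-a)\|Q^k\|_B^2.
\]
\end{lemma}

\begin{proof}
We first claim that
\begin{equation}\label{eq:invariant}
 \bar X^k-\gamma\bar G^k-\bar\chi^k=BQ^k.
\end{equation}
At $k=0$, this is the choice of $Q^0$, because $\chi^0=X^0-\gamma G^0$. By~\eqref{eq:tracking}, the left side increases by $\chi^k-A\chi^k=B\bar\chi^k$ from time $k$ to time $k+1$. So does the right side, which proves the claim.

Next, \eqref{eq:optimality}, $A\one=\one$ and nonexpansiveness give $\|\bar X^{k+1}\|^2\le\|A\bar\chi^k\|^2\le\|\bar\chi^k\|_A^2$. Since $A+B=I$,
\begin{align*}
 \|\bar X^{k+1}\|^2+\|Q^k+\bar\chi^k\|_B^2
 &\le\|\bar\chi^k\|^2+2\ip{\bar\chi^k}{BQ^k}+\|Q^k\|_B^2\\
 &=\|\bar\chi^k+BQ^k\|^2+\|Q^k\|_B^2-\|BQ^k\|^2.
\end{align*}
Now apply~\eqref{eq:invariant} and $B^2\succeq aB$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
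Let $A$ and $a$ satisfy~\eqref{eq:mixing}, and set
\[
 q=\min\{\tau,a\},\qquad
 \Phi^k=\|\bar X^k\|^2+\sum_{i=1}^nc_i\Gamma_i^k+\|Q^k\|_B^2.
\]
Applying Lemma~\ref{lem:network}, and then Lemma~\ref{lem:local} at each agent, gives
\[
 \E_k\Phi^{k+1}\le(1-q)\Phi^k+\frac{9\gamma ndL^2\beta^2}{4\mu}\qquad(k\ge0).
\]
Moreover $\E\Phi^0\le\mathcal D(a)$, because $c_i\le4\gamma^2\rho_J/\sigma$ and $\|Q^0\|_B^2\le\|BQ^0\|^2/a$. Taking expectations and iterating, we obtain
\begin{equation}\label{eq:general}
 \E\|X^k-X^*\|^2\le\E\Phi^k\le(1-q)^k\mathcal D(a)+\frac{9\gamma ndL^2\beta^2}{4\mu q}\qquad(k\ge0).
\end{equation}
For $k\ge1$ we have $(1-q)^k\le(1-q/2)^{k-1}$. Also, $q\le\gamma\mu/2$ gives
\begin{equation}\label{eq:compare}
 \frac{9\gamma ndL^2\beta^2}{4\mu q}\le\frac{9\gamma^2ndL^2\beta^2}{8q^2}
 \le\frac{5\gamma^2dL^2(n+M\rho_J)\beta^2}{q^2}.
\end{equation}
By Assumption~\ref{as:network}, $A=(I+W)/2$ satisfies~\eqref{eq:mixing} with $a=\lambda_2(B)$. Then $q=1-\delta>0$, and both inequalities of the theorem follow.
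\end{proof}

\subsection{Proof of Theorem~\ref{thm:cheb}}

\begin{proof}
By the preceding proof, it suffices to check~\eqref{eq:mixing} with $a=\tau$. Note that $\tau\le1/4$. If $\rho=0$, then $A=(I+\one\one^\top/n)/2$ and $\lambda_2(B)=1/2$, so~\eqref{eq:mixing} holds.

Let $\rho>0$. The polynomial $T_K$ has a positive leading coefficient and all its zeros in $(-1,1)$, so it is convex on $[1,\infty)$. Since $T_K(1)=1$ and $T_K'(1)=K^2$,
\[
 T_K(1/\rho)\ge1+K^2(1/\rho-1)\ge1+\tfrac12K^2(1-\rho^2)\ge1+4\tau.
\]
The matrix~\eqref{eq:chebA} is symmetric and fixes $\one$. On $\one^\perp$, the spectrum of $W/\rho$ lies in $[-1,1]$, where $|T_K|\le1$. Every eigenvalue of $B$ on $\one^\perp$ is therefore at most $1$ and at least
\[
 \frac12\left(1-\frac1{1+4\tau}\right)=\frac{2\tau}{1+4\tau}\ge\tau.\qedhere
\]
\end{proof}

Corollary~\ref{cor:cost} is proved in Appendix~\ref{app:cost}.

\section{Conclusion}

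The convergence theorems for Distributed ZIVR follow from a moment bound at each agent and a completed square on the network. Working with the observed finite differences removes the need for an exact reference iteration, and with it the loss in rate and error floor caused by the comparison. Lemma~\ref{lem:network} holds for arbitrary gradient estimates, so the same argument applies to any estimator that satisfies an inequality like Lemma~\ref{lem:local}.

\paragraph{Statement on AI use.}
This paper, including its proofs, was written by an AI system.

\appendix
\section{Oracle and Communication Complexity}\label{app:cost}

\begin{proof}[Proof of Corollary~\ref{cor:cost}]
The stepsize satisfies~\eqref{eq:stepsize} with equality. The identity $\E_k|\mathcal S_i^k|=\sigma md$ gives $\sigma=R/(md)$, so
\[
 \frac1\tau=\max\left\{\frac{2\kappa(R+10d)}R,\frac{4md}R\right\}\le20\Lambda.
\]
For ordinary mixing, $\lambda_2(B)\ge(1-\rho)/2\ge(1-\rho^2)/4$. Thus~\eqref{eq:mixing} holds with the stated $a$ for both variants. The conditions on $k$ and $\beta$ make each term on the right of~\eqref{eq:general} at most $\epsilon/2$.

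The least admissible $k$ is $\mathcal O(q^{-1}\log(2+\mathcal D(a)/\epsilon))$, and each iteration takes at most $4R$ function values per agent. Ordinary mixing uses one round per iteration and has $q^{-1}\le20\Lambda+4/(1-\rho^2)$. Chebyshev mixing uses $K$ rounds per iteration and has $q=\tau$, with
\[
 \frac K\tau\le\frac1\tau+\sqrt{\frac8{\tau(1-\rho^2)}}
 =\mathcal O\left(\Lambda+\sqrt{\frac\Lambda{1-\rho^2}}\right).
\]
This proves the cost bounds.
\end{proof}

The choices made in \cite[Corollaries~1 and~2]{ZT} are
\[
 \beta^2\le\frac{\epsilon q^2}{10\gamma^2ndL^2(1+2d/R)},\qquad
 k=1+\left\lceil\frac2q\log\max\left\{1,\frac{2\mathcal D(a)}\epsilon\right\}\right\rceil.
\]
Since $q\le\gamma\mu/2$, they meet the conditions of Corollary~\ref{cor:cost}. This $k$ obeys the same order bound as above, so those corollaries follow as stated.

\end{document}
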